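# Polynomially Long Rank-One Plateaus in Nonnegative Einsum Factorization under the KL Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

NNEinFact (Hood & Schein, 2026) fits any nonnegative einsum model by multiplicative updates. It comes with a convergence guarantee but no rate. We show that the model string itself limits the possible rate. Define the *depth* $d$ of a string as the smallest number of factors linking two observed indices. Fix a connected string of depth $d\ge3$ without vector factors, let every dimension lie between $n$ and a fixed power of $n$, and run the KL update from its standard uniform initialization, with no positivity floor. For every data tensor whose entries are bounded above and whose marginals are bounded below relative to its mean, with high probability the fit stays entrywise close to the best rank-one fit for $n^{d/2-1-o(1)}$ sweeps. The exponent is sharp for Tucker, low-rank Tucker and matrix chains. On an explicit rank-two tensor, with all dimensions equal to $n$, these models beat the rank-one loss by $n^{-\gamma}$, for any fixed $\gamma>0$, within $O(n^{d/2-1})$ sweeps. On that tensor CP needs $O(\log n)$ sweeps to make such an improvement and low-rank Tucker needs $n^{1-o(1)}$, although the two strings represent the same set of tensors.

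## 1. Introduction

Multiplicative updates are a standard way to fit nonnegative factorizations (Lee & Seung, 2001; Yılmaz et al., 2011). Hood & Schein (2026) turn them into a general tool, NNEinFact, in which the user supplies a model as an einsum string. They prove for every string that the loss never increases and that limit points are stationary.

This guarantee treats all strings alike, but their experiments show differences. In particular, they report that low-rank Tucker models, initialized with independent uniform entries, sometimes stop early at a poor fit. A user who compares strings needs to know whether such an outcome reflects the model or the algorithm. Could the guarantee be improved to a rate that holds for all strings, at least from a random start and on easy data?

This paper shows that no such rate can be a fixed polynomial in the dimensions. Under the KL loss, deep strings with large dimensions fall to the rank-one fit in one sweep and stay there for a time whose exponent can be read off the string.

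**Contributions.** All results concern the KL loss, uniform initialization, no positivity floor, and a fixed connected string without vector factors. They hold with probability tending to one as $n\to\infty$.

i. **A lower bound for all strings of depth $d\ge3$.** If the dimensions lie between $n$ and a power of $n$, the plateau lasts $n^{d/2-1-o(1)}$ sweeps on every bounded data tensor with marginals bounded below. The string may contain cycles, and an index may appear in any number of factors.

ii. **A matching example.** For a class of tree strings that includes Tucker, low-rank Tucker and matrix chains of every length $d\ge3$, the plateau ends within $O(n^{d/2-1})$ sweeps on an explicit tensor with all dimensions $n$.

iii. **A separation between equivalent strings.** On that tensor, two strings for the same model leave the plateau after $O(\log n)$ and $n^{1+o(1)}$ sweeps.

iv. **An entrywise method.** We construct a norm that dominates every entry, is submultiplicative, and shrinks by nearly $n^{-1/2}$ under contraction with the initial noise. It lets us follow the nonlinear iteration for polynomially many sweeps.

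## 2. Reformulating the Update as a Conditional Expectation

A string has a set $V$ of indices, observed indices $O=\{i_1,\dots,i_M\}$ with $M\ge2$, and factors $\Theta^{(1)},\dots,\Theta^{(L)}$ with index sets $S_1,\dots,S_L\subseteq V$. The fit $\widehat{\mathcal Y}$ is the product of the factors, summed over the latent indices $V\setminus O$.

Two indices are *adjacent* if they share a factor. The **depth** $d$ is the smallest distance between two distinct observed indices in this graph. Throughout, the graph is connected, $|S_\ell|\ge2$ for all $\ell$, and $d\ge2$. Each factor therefore has at most one observed index.

**Example 1: CP.** The string `ir,jr,kr->ijk` has depth 2. So do the tensor train and the tensor ring.

**Example 2: Tucker.** The string `ia,jb,kc,abc->ijk` has depth 3.

**Example 3: Low-rank Tucker.** Giving the core a CP structure yields `ia,jb,kc,ar,br,cr->ijk`, of depth 4.

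**Example 4: Matrix chains.** A product of $d$ matrices, as in deep NMF, has depth $d$.

**Notation.** We view every tensor as a function on the grid of values of all indices. Products are pointwise. We write $\langle f\rangle_U$ for the uniform average over the indices in $U$, and put $\langle f\rangle=\langle f\rangle_V$ and $\|f\|_2=\langle f^2\rangle^{1/2}$. The normalized data and its marginals are
$$y=\mathcal Y/\langle\mathcal Y\rangle,\qquad \mu_m=\langle y\rangle_{O\setminus\{i_m\}}.$$

Let $p\propto\prod_\ell\Theta^{(\ell)}$ with $\langle p\rangle=1$. This is a probability density on the grid, with marginals $p_U=\langle p\rangle_{V\setminus U}$ and $p_m=p_{\{i_m\}}$. We write $\mathsf E$ for expectation under the current $p$, and $\mathbb E$ for expectation over the initialization. Since $p$ factorizes, it has the Markov property: two sets of indices are conditionally independent given any set that separates them.

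**The algorithm.** All initial entries are independent and uniform on $(0,1)$, as in Hood & Schein (2026). Thus $\Theta^{(\ell)}=(1+Z_\ell)/2$, where the entries of $Z_\ell$ are uniform on $(-1,1)$. The KL update is
$$\Theta^{(\ell)}\leftarrow\Theta^{(\ell)}\odot\frac{\sum_{\mathbf i}[\nabla_{\Theta^{(\ell)}}\widehat{\mathcal Y}_{\mathbf i}]\,\mathcal Y_{\mathbf i}/\widehat{\mathcal Y}_{\mathbf i}}{\sum_{\mathbf i}\nabla_{\Theta^{(\ell)}}\widehat{\mathcal Y}_{\mathbf i}}.\tag{1}$$
A *sweep* updates each factor once. No data are missing, and we set the positivity floor $\epsilon$ to zero.

The ratio in (1) equals $\mathsf E[\mathcal Y/\widehat{\mathcal Y}\mid S_\ell]$. The first update makes the totals of $\widehat{\mathcal Y}$ and $\mathcal Y$ equal, and later updates keep them equal. Apart from that one rescaling, an update multiplies both $\Theta^{(\ell)}$ and $p$ by $1+h_\ell$, where
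$$h_\ell=\mathsf E[H-1\mid S_\ell],\qquad H=y/p_O.\tag{2}$$
If all $\mu_m$ are positive, then $p$ stays positive.

**The gain.** The best rank-one fit under the KL loss is $\mathcal Y^\circ=\langle\mathcal Y\rangle\prod_m\mu_m$. After the first update, the improvement in loss over $\mathcal Y^\circ$, divided by the total of $\mathcal Y$, is
$$G=\Big\langle y\log\frac{p_O}{\prod_m\mu_m}\Big\rangle.$$
An update $h$ changes $G$ by $\Delta G=\mathsf E[H\log(1+\mathsf E[h\mid O])]$. Jensen's inequality, the bound $\log(1+x)\le x$, and $\mathsf Eh=0$ give
$$0\le\mathsf E[(1+h)\log(1+h)]\le\Delta G\le\mathsf Eh^2.\tag{3}$$
In particular, $\Delta G\ge\mathsf Eh^2/3$ when $|h|\le1$.

## 3. Rank-One Plateaus

Our main result applies to all data satisfying two boundedness conditions.

**Theorem 3.1.** *Fix a string of depth $d\ge3$ and constants $c_0\ge1$ and $\gamma\in(0,\frac12)$. Suppose all observed and latent dimensions lie in $[n,n^{c_0}]$, and that $y\le c_0$ and $\mu_m\ge1/c_0$ for all $m$. With probability $1-o(1)$, the following hold for every sweep $t$ with*
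$$d\le t\le n^{d/2-1-\gamma},$$
*whatever the order of the updates within each sweep.*

*(i) After the sweep, $|\widehat{\mathcal Y}/\mathcal Y^\circ-1|\le n^{-1/2+\gamma}$ entrywise. Hence $G\le n^{-1/2+\gamma}$.*

*(ii) The sweep changes each parameter by a relative amount at most $n^{-(d-1)/2+\gamma}$, and increases $G$ by at most $n^{-(d-1)+\gamma}$.*

Tucker therefore stays at rank one for $n^{1/2-o(1)}$ sweeps, and low-rank Tucker for $n^{1-o(1)}$. By (ii), a rule that stops when the normalized loss falls by less than a fixed tolerance will, for large $n$, stop within $d$ sweeps with vanishing gain.

To show that the exponent is sharp, call a string **simple** if it meets two conditions. First, its incidence graph of indices and factors is a tree. Second, some two observed indices, say $i_1$ and $i_2$, are joined by a path of $d$ factors of which at most one has more than two indices. CP, Tucker and low-rank Tucker with any number of modes are simple, as are matrix chains.

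**Theorem 3.2.** *Fix a simple string, an order of the updates, and $\gamma>0$. Let all dimensions equal an even number $n$, let $\varphi\in\{\pm1\}^n$ have sum zero, and let*
$$\mathcal Y=1+\tfrac12\varphi(i_1)\varphi(i_2).\tag{4}$$
*With probability $1-o(1)$, the gain is at least $n^{-\gamma}$ after $O(n^{d/2-1})$ sweeps if $d\ge3$, and after $O(\log n)$ sweeps if $d=2$.*

The tensor (4) is the average of the two rank-one tensors $(1\pm\varphi(i_1)/\sqrt2)(1\pm\varphi(i_2)/\sqrt2)$, with matching signs. Each of these strings can fit it exactly, with gain $\langle y\log y\rangle\approx0.13$.

**Corollary 3.3.** *In the setting of Theorem 3.2, fix $\kappa\in(0,\frac12)$ and let $T$ be the first sweep after which $G\ge n^{-\kappa}$. With probability $1-o(1)$, $T=n^{d/2-1+o(1)}$ if $d\ge3$, and $T=O(\log n)$ if $d=2$.*

This follows from the two theorems and the monotonicity of $G$.

| String | Depth | $T$ |
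|---|---|---|
| CP | 2 | $O(\log n)$ |
| Tucker | 3 | $n^{1/2+o(1)}$ |
| Low-rank Tucker | 4 | $n^{1+o(1)}$ |
| CP with each factor written as a product of $k\ge2$ matrices | $2k$ | $n^{k-1+o(1)}$ |

The first, third and fourth rows represent the same set of tensors, since the extra matrices can be multiplied out or set to the identity.

**The floor.** Over the sweeps analyzed in the proofs, every parameter stays above $n^{-O(1)}\min(1,\langle\mathcal Y\rangle)$ with high probability. A positive floor below this level changes nothing.

## 4. Theoretical Analysis

Put $\delta=n^{-1/2}$. A random positive factor shrinks a centered signal by about $\delta$. The signal that updates one factor must cross $d-1$ others, so it has size $\delta^{d-1}$. It should then take $\delta^{2-d}$ sweeps for the factors to move by $\delta$.

The difficulty is that the shrinkage holds in mean square, while the update acts on single entries and reuses the same random factors in every sweep. Mean-square bounds do not exclude a few entries growing exponentially and carrying the fit off the plateau. We exclude this with a stronger norm.

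Call an index *symmetric* if it is latent. In the setting of Theorem 3.2, call every index symmetric. For a set $J$ of factors, write $Z_J=\prod_{\ell\in J}Z_\ell$. The letter $w$ denotes a product of distinct marginals $\mu_m$, possibly empty. The **elementary maps** are:

- multiplication by $y$, $\mu_m$, $1/\mu_m$ or $Z_\ell$, and for the data (4) also by $\varphi(i_1)$ or $\varphi(i_2)$;
- the averages $f\mapsto\langle f\rangle_U$;
- the contractions $f\mapsto\delta^{-1}\langle Z_J\langle f\rangle_u\rangle_v$, where $u$ is symmetric and $u\ne v$ lie in a common factor of $J$.

**Lemma 4.1.** *Fix $\eta>0$, and put $\Lambda=n^\eta$ and $K=\log\log n$. In the setting of either theorem, with probability $1-o(1)$ there is a norm $\|\cdot\|$ on functions on the grid such that:*

*(a) $\|f\|_\infty\le\|f\|$, $\|fg\|\le\|f\|\|g\|$ and $\|1\|=1$;*

*(b) $\|T_1\cdots T_jf\|\le\Lambda K^j\|f\|$ for all $j$ and all elementary maps $T_1,\dots,T_j$;*

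*(c) $\|\langle wZ_J\rangle_v\|\le\Lambda\delta$ whenever $v$ lies in a factor of $J$.*

The lemmas of this section are proved in Appendix A. From now on we work on the event of Lemma 4.1, with $\eta$ sufficiently small in terms of $\gamma$ and the string. We write $f=\tilde O(x)$ if $\|f\|\le\Lambda^Cx$ for large $n$, where $C$ depends only on the string.

For $\delta\le\xi\le n^{-\gamma/2}$, call $p$ **$\xi$-flat** if, for some $w$,
$$p=w\,(1+X)\prod_\ell(1+Z_\ell),\qquad\|X\|\le\xi.$$
A function that is $\tilde O(\xi)$ has norm $o(1)$. By (a), we therefore have $(1+\tilde O(\xi))^{-1}=1+\tilde O(\xi)$.

**Lemma 4.2.** *Let $p$ be $\xi$-flat.*

*(a) For $U\subseteq V$, let $w_U$ be the part of $w$ indexed by $U$. Then*
$$p_U=w_U\,(1+\tilde O(\xi))\prod_{S_\ell\subseteq U}(1+Z_\ell),$$
*and $\mathsf E[f\mid U]=\tilde O(\|f\|)$ for every $f$.*

*(b) Let $A,B\subseteq V$ be disjoint, with all indices of $B$ symmetric. If $f$ does not depend on $B$, then*
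$$\Pi_{A\to B}f:=\langle f\,p_{A\cup B}/p_B\rangle_A=\langle f\,p_A\rangle_A+\tilde O(\xi\|f\|).$$

For a function of $A$ alone, (b) says that $\mathsf E[f\mid B]=\mathsf Ef+\tilde O(\xi\|f\|)$. Any other arguments of $f$ act as parameters. Iterating this estimate shows that a factor sees little of the data beyond its marginals.

**Lemma 4.3.** *Let $p$ be $\xi$-flat.*

*(a) If $f$ depends only on $i_m$, $\mathsf Ef=0$ and $j\le\min(d-1,\operatorname{dist}(i_m,U))$, then $\mathsf E[f\mid U]=\tilde O(\xi^j\|f\|)$.*

*(b) Let $F$ depend only on $O$, and put $F_m=\mathsf E[F\mid i_m]-\mathsf EF$. For every $\ell$,*
$$\mathsf E[F\mid S_\ell]=\mathsf EF+\sum_m\mathsf E[F_m\mid S_\ell]+\tilde O(\xi^{d-1}\|F\|).$$

**Proof of Theorem 3.1.** Define the marginal errors
$$e_m=\mathsf E[H-1\mid i_m]=\mu_m/p_m-1,\qquad e=\max_m\|e_m\|.$$
Suppose $p$ is $\xi$-flat. No factor lies inside $O$, so Lemma 4.2(a) gives $p_O=w(1+\tilde O(\xi))$. Hence $H$ and $e$ are $\tilde O(1)$. Lemma 4.3 with $F=H-1$ yields
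$$h_\ell=\sum_{i_m\in S_\ell}e_m+\tilde O(\xi e+\xi^{d-1}),\tag{5}$$
where the sum has at most one term.

*The marginal errors contract.* The update divides $1+e_m$ by $1+\mathsf E[h_\ell\mid i_m]$. If $i_m\in S_\ell$, this sets $e_m$ to zero. Otherwise, by (5) and Lemma 4.3(a), it changes $e_m$ by $\tilde O(\xi e+\xi^{d-1})$. Every observed index is visited in each sweep. So a sweep during which $p$ stays $\xi$-flat satisfies
$$e_{\rm end}=\tilde O(\xi e_{\rm start}+\xi^{d-1}),\qquad e\le2e_{\rm start}+\tilde O(\xi^{d-1})\ \text{ throughout.}\tag{6}$$

*The first sweeps.* Initially $p$ is $\tilde O(\delta)$-flat with $w=1$, by Lemma 4.1(c). At the first update of a factor containing $i_m$, (5) gives $1+h_\ell=\mu_m(1+\tilde O(\xi))$, and we move $\mu_m$ into $w$. Every other update has $h_\ell=\tilde O(\xi)$. Thus $p$ is $\Lambda^{C_1}\delta$-flat throughout the first $d$ sweeps, where $C_1$ depends only on the string. After the first sweep, $w=\prod_m\mu_m$.

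*The plateau.* Fix $\xi=2\Lambda^{C_1}\delta$. As long as $p$ stays $\xi$-flat, (5) and (6) show that every update from sweep $d$ onward satisfies $\|h_\ell\|\le\Lambda^{C_2}\delta^{d-1}$, with $C_2$ independent of time. Each such update increases $\|X\|$ by at most $2\Lambda^{C_2}\delta^{d-1}$. Flatness therefore persists for at least $\Lambda^{-C_2}\delta^{2-d}/(4L)$ sweeps, which exceeds $n^{d/2-1-\gamma}$ for small $\eta$.

Part (i) follows because $\widehat{\mathcal Y}/\mathcal Y^\circ=p_O/w=1+\tilde O(\delta)$. Part (ii) follows from the bound on $h_\ell$ and (3). ∎

**Leaving the plateau.** We prove Theorem 3.2 in Appendix B. Along the path from $i_1$ to $i_2$, the updates approximate gradient ascent on a product of $d$ matrices. We show that this ascent grows at the expected speed, and that its signals remain nearly as small in $\|\cdot\|$ as in mean square. This keeps the approximation valid until the gain is large.

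## 5. Related Work

Convergence theory for multiplicative updates has concentrated on descent and stationarity. Lee & Seung (2001) and Févotte & Idier (2011) prove descent for matrices, and Zhao & Tan (2018) prove convergence to stationary points under regularization. Leplat (2026) develops majorization-minimization updates for CP and Tucker, and Hood & Schein (2026) treat all strings. These guarantees do not bound the time needed to improve on the rank-one fit.

The closest conceptual predecessor is Bengio & Frasconi (1995). They show that products of positive transition matrices tend to rank one, which weakens the learning signal in hidden Markov models as the time span grows. The same mechanism operates here. Our results hold at fixed depth, cover graphs with cycles, and follow the algorithm long enough to determine the exponent of the delay.

The time scale $\delta^{2-d}$ is familiar from deep linear networks with small weights, through the equation $\dot\rho=\rho^{d-1}$ (Saxe et al., 2014). Shamir (2019) proves lower bounds exponential in depth for scalar networks. Du & Hu (2019) show that large width gives fast convergence under a suitably scaled Gaussian initialization, whereas in our setting large dimensions cause the delay. Rawal & DeWeese (2026) study saddle escape in nonlinear networks, and Furman et al. (2026) study rank-deficient critical points of real tree tensor networks. These works concern signed parameters and do not supply the entrywise control that multiplicative updates require.

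Two ingredients of our proofs have precedents. Expansions of an iteration in polynomials of its random inputs appear in Bayati et al. (2015) and Yarotsky et al. (2026). Lower bounds on the gradient by a power of the end-to-end product, as in (15) below, appear for balanced linear networks in Arora et al. (2019).

## 6. Discussion and Conclusion

An einsum string specifies both a model and an algorithm. Under uniform initialization, rewriting the string without changing the model can raise the number of sweeps from logarithmic to an arbitrarily high power of $n$. A comparison of strings under a common stopping rule may therefore partly measure their depth.

Our results are asymptotic and assume bounded data. They offer a mechanism for the early stopping reported by Hood & Schein (2026), but do not prove that it caused those runs to fail. Theorem 3.2 shows that the plateau ends on one explicit tensor, and does not establish convergence to the optimum. For strings that are not simple, the true exponent may exceed $d/2-1$. Other losses remain open, as does the effect of initializing the latent factors near identity tensors.

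## A. Proofs of the Lemmas

The letters $c,C$ denote positive constants independent of $n$. We use two published facts.

**(F1)** An $n_1\times n_2$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C(\sqrt{n_1}+\sqrt{n_2}+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2018, Theorem 4.4.5).

**(F2)** A polynomial $Q$ of degree at most $D$ in a log-concave random vector satisfies $(\mathbb E|Q|^q)^{1/q}\le(Cq)^D(\mathbb EQ^2)^{1/2}$ for $q\ge2$, with $C$ absolute (Carbery & Wright, 2001, Theorem 7). This applies to independent uniform variables.

### Proof of Lemma 4.1

Let $N=n^{O(1)}$ be the number of grid points, and let $n_v$ be the dimension of index $v$. Let $\|f\|_{\rm mix}$ be the root mean square of $f$ over the symmetric indices, maximized over the values of the others.

**Operator bounds.** Consider a contraction and fix all indices except $u$ and $v$. Then $Z_J$ is a matrix with independent centered entries in $[-1,1]$, multiplied on both sides by diagonal matrices of norm at most one. With averages in place of sums, its operator norm is its spectral norm divided by $\sqrt{n_un_v}$. By (F1) and a union bound, all these operator norms are $O(\delta)$ on an event $\mathcal E$ of probability at least $1-\exp(-cn)$.

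On $\mathcal E$, every elementary map therefore has operator norm at most $C$ for $\|\cdot\|_2$. The same holds for $\|\cdot\|_{\rm mix}$, because $u$ is symmetric and a mean over $v$ is at most a maximum over $v$.

A *word* is a map $T=K^{-j}T_1\cdots T_j$ with each $T_i$ elementary. On $\mathcal E$, words do not increase either norm. Call a word *short* if $j\le\log N/\log(K/C)$, a bound that is $o(\log n)$. On $\mathcal E$, the remaining words have $\|\cdot\|_2$-operator norm at most $1/N$.

**Expressions.** Define expressions and their costs recursively.

- The function $1$ has cost 0.
- Each $\delta^{-1}\langle wZ_J\rangle_v$ as in (c) has cost 1.
- A product of two expressions has the sum of their costs.
- Applying a short word adds 1 to the cost.

Fix a constant integer $s\ge2$ with $\Lambda^s\ge N$. There are $n^{o(1)}$ expressions of cost at most $2s$. Their entries are polynomials of degree $o(\log n)$ in the entries of the $Z_\ell$.

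Put $|f|^2=\max_x\mathbb Ef(x)^2$, where $x$ ranges over the grid. For these expressions and each fixed $q$, (F2) gives $\mathbb E\|f\|_\infty^2\le N^{2/q}n^{o(1)}|f|^2$. Since $q$ is arbitrary,
$$\mathbb E\|f\|_\infty^2\le n^{o(1)}|f|^2.\tag{7}$$

We claim that $|f|\le n^{o(1)}$ for all of them, by induction on the construction. For $\delta^{-1}\langle wZ_J\rangle_v$, the averaged terms are bounded, centered and uncorrelated, so $|f|=O(1)$. For products, use Cauchy–Schwarz and (F2) with $q=4$.

For a short word $T$, we use symmetry. The law of $(Tf)(x)$ is unchanged by permuting the values of the symmetric indices, where for the data (4) the permutations of $i_1,i_2$ must preserve $\varphi$. Each orbit contains at least a quarter of the joint values of the symmetric indices. Therefore
$$|Tf|^2\le4\,\mathbb E\|Tf\|_{\rm mix}^2\le4\,\mathbb E\|f\|_\infty^2+o(1).$$
The $o(1)$ accounts for the complement of $\mathcal E$, where the expressions are at most $\exp(O(\log^2n))$. Now (7) proves the claim.

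By (7), Markov's inequality and a union bound, with probability $1-o(1)$ the event $\mathcal E$ holds and every expression of cost at most $2s$ has $\|f\|_\infty\le\Lambda^{1/2}$.

**The norm.** Let $\mathcal B=\{f:\|f\|_2\le N^{-1/2}\}$. Let $\mathcal G$ consist of $\mathcal B$ and all $\Lambda^{-k}f$ with $f$ an expression of cost $k<s$. Every member of $\mathcal G$ has supremum norm at most one. If $f$ has cost $k\in[s,2s]$, then $\|\Lambda^{-k}f\|_\infty\le\Lambda^{-s/2}\le N^{-1/2}$, so $\Lambda^{-k}f\in\mathcal B$.

It follows that $\mathcal G$ is closed under products. It is also closed under $\Lambda^{-1}T$ for every word $T$: all words preserve $\mathcal B$, short words add one to the cost, and the other words map $\mathcal G$ into $\mathcal B$. The norm whose unit ball is the absolutely convex hull of $\mathcal G$ satisfies (a)–(c). ∎

### Proof of Lemma 4.2

**Marginals.** After taking out $w_U\prod_{S_\ell\subseteq U}(1+Z_\ell)$, what remains of $p_U$ is
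$$\Big\langle w_{V\setminus U}(1+X)\prod_{S_\ell\not\subseteq U}(1+Z_\ell)\Big\rangle_{V\setminus U}.$$
The terms containing $X$ are $\tilde O(\xi)$. Expand the others. The term without any $Z_\ell$ equals 1. Every other term contains a factor with an index $v\notin U$, so it is $\tilde O(\delta)$ by Lemma 4.1(c). This proves the formula for $p_U$.

The factors inside $U$ cancel in $p/p_U$, so $p/p_U=\tilde O(1)$. Hence $\mathsf E[f\mid U]=\langle fp/p_U\rangle_{V\setminus U}=\tilde O(\|f\|)$.

**Mixing.** Put $\tilde f=fw_A\prod_{S_\ell\subseteq A}(1+Z_\ell)$. Part (a), applied to $A$, $B$ and $A\cup B$, gives
$$\Pi_{A\to B}f-\langle fp_A\rangle_A=\sum_J\langle Z_J\tilde f\rangle_A+\tilde O(\xi\|f\|).$$
Here $J$ ranges over nonempty sets of factors that lie in $A\cup B$ and meet both $A$ and $B$. Choose $v\in A$ and $u\in B$ in one factor of $J$. Since $\tilde f=\langle\tilde f\rangle_u$, the average over $v$ is $\delta$ times a contraction of $\tilde f$. Each term is therefore $\tilde O(\delta\|f\|)$. ∎

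### Proof of Lemma 4.3

**Decay from one set.** For a nonempty proper subset $A$ of $O$, let $A_j$ be the set of indices at distance exactly $j$ from $A$. These indices are latent for $1\le j\le d-1$.

Call $f$ *centered in $A$* if $\langle fp_A\rangle_A=0$. The map $\Pi_{A_{j-1}\to A_j}$ takes functions centered in $A_{j-1}$ to functions centered in $A_j$. So if $f$ is centered in $A$ and does not depend on $A_1,\dots,A_j$, Lemma 4.2(b) gives
$$\Pi_{A_{j-1}\to A_j}\cdots\Pi_{A_0\to A_1}f=\tilde O(\xi^j\|f\|),\qquad j\le d-1.\tag{8}$$
By the Markov property, this composition integrates $A$ against its conditional law given $A_j$. That law is unchanged by further conditioning on more distant indices. Part (a) follows from (8) and Lemma 4.2(a).

**Decay from two sets.** Let $A,B\subset O$ be disjoint and nonempty. Let $f$ be a function of $A\cup B$ that is centered in each of the two sets, and let $S$ be a subset of some $S_\ell$. We claim that
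$$\mathsf E[f\mid S]=\tilde O(\xi^{d-1}\|f\|).\tag{9}$$

Since $S$ has diameter at most one, $\operatorname{dist}(A,S)+\operatorname{dist}(B,S)\ge d-1$. Choose $j\le\operatorname{dist}(A,S)$ and $j'\le\operatorname{dist}(B,S)$ with $j+j'=d-1$. The closed balls of radii $j$ and $j'$ around $A$ and $B$ are disjoint, and $S$ avoids both open balls.

Condition on all indices outside the open balls. By the Markov property, $A$ and $B$ are then independent, with their conditional laws given $A_j$ and $B_{j'}$. The conditional expectation of $f$ is obtained by applying the composition in (8) to $A$ and then to $B$. The first application preserves centering in $B$, so the result is $\tilde O(\xi^{j+j'}\|f\|)$. Lemma 4.2(a) now gives (9).

**Decomposing $F$.** Let $\mathsf P_m$ average over $i_m$ against $p_m$. Let $\mathsf P_{>m}$ average over $i_{m+1},\dots,i_M$ against their joint marginal, with $\mathsf P_{>M}=I$. Put $F^{(1)}=F$ and $F^{(m+1)}=\mathsf P_mF^{(m)}$. Then
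$$F=F^{(M+1)}+\sum_m\underbrace{(I-\mathsf P_m)\mathsf P_{>m}F^{(m)}}_{f_m}+\sum_{m<M}(I-\mathsf P_m)(I-\mathsf P_{>m})F^{(m)}.$$
The first term is constant, and $f_m$ is a centered function of $i_m$. Each term of the last sum satisfies (9). Thus
$$\mathsf E[F\mid S]=F^{(M+1)}+\sum_m\mathsf E[f_m\mid S]+\tilde O(\xi^{d-1}\|F\|).$$
Taking $S=\emptyset$ identifies $F^{(M+1)}$ with $\mathsf EF$ up to the same error. Taking $S=\{i_m\}$ and using part (a) identifies $f_m$ with $F_m$. Taking $S=S_\ell$ proves (b). ∎

## B. Proof of Theorem 3.2

It suffices to prove $G\ge n^{-2d\gamma}$ within the stated time for every sufficiently small $\gamma>0$. Put $\sigma=\frac12$. Label the path $i_1=v_0,v_1,\dots,v_d=i_2$, with factor $k$ joining $v_{k-1}$ to $v_k$. Here $\mu_m=w=1$, and Lemma 4.2(b) applies to any two disjoint sets.

### B.1. The form of the updates

Let $p$ be $\xi$-flat. Define forward and backward signals by
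$$a_0=\varphi(v_0)-\mathsf E\varphi(v_0),\quad a_k=\mathsf E[a_0\mid v_k],\qquad b_d=\varphi(v_d)-\mathsf E\varphi(v_d),\quad b_k=\mathsf E[b_d\mid v_k].$$
The indices $v_k$ form a Markov chain, so Lemma 4.2(b) gives $a_k=\tilde O(\xi^k)$ and $b_k=\tilde O(\xi^{d-k})$. The tree structure gives $\mathsf E[a_0b_d\mid S_k]=a_{k-1}b_k$ for $k\le d$. Moreover,
$$\mathsf E[a_{k-1}b_k\mid U]=\tilde O(\xi^d)\tag{10}$$
if $U$ is a single index or a pair $\{v_{j-1},v_j\}$ with $j\ne k$. To see this, note that conditioning on $v_k$ gives $a_kb_k$, and conditioning on $v_{k-1}$ gives $a_{k-1}b_{k-1}$. The pairs follow from the Markov property, and the other single indices from Lemma 4.2(b).

A single index, or a factor off the path, is separated from $v_0$ and $v_d$ by one index of a path factor. By (10), the conditional expectation of $a_0b_d$ given such an index or factor is $\tilde O(\xi^d)$.

Now write $H-1=\sigma a_0b_d+F$, where $F=\tilde O(\xi)$. The preceding estimates give $\mathsf EF=\tilde O(\xi^d)$ and $F_m=e_m+\tilde O(\xi^d)$. Applying Lemma 4.3 to $F$ sharpens (5) to
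$$h_\ell=\sigma a_{\ell-1}b_\ell\,\mathbf 1\{\ell\le d\}+\sum_{i_m\in S_\ell}e_m+\tilde O(\xi e+\xi^d).\tag{11}$$
By (10) and (11), the recursion (6) holds with $\xi^d$ in place of $\xi^{d-1}$.

Initially $e=\tilde O(\delta)$. As in Section 4, $p$ is $\tilde O(\delta)$-flat during the first $d$ sweeps. Hence $e=\tilde O(\xi^d)$ from sweep $d$ onward, as long as $p$ remains $\xi$-flat with $\xi$ nondecreasing in time.

### B.2. Reduction to a product of matrices

Let $\bar Z_k(v_{k-1},v_k)$ be obtained from $Z_k$ by averaging over its other indices and then centering its rows and columns. For a function $W(v_{k-1},v_k)$, write $W[f]=\langle Wf\rangle_{v_k}$ and $W^\top[f]=\langle Wf\rangle_{v_{k-1}}$, where $f$ depends only on the averaged index. Operator norms refer to $\|\cdot\|_2$.

Each of $\delta^{-1}\bar Z_k[\cdot]$ and its transpose is a signed sum of four compositions of at most four elementary maps. With $K_1=4K^4$, Lemma 4.1(b) shows that a composition of $j$ of these maps has norm at most $\Lambda K_1^j$ for $\|\cdot\|$.

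Given matrices $W_k=\bar Z_k+D_k$, define
$$\bar a_0=\varphi,\quad\bar a_k=W_k^\top[\bar a_{k-1}],\qquad\bar b_d=\varphi,\quad\bar b_{k-1}=W_k[\bar b_k].$$
Call a function *additive* if it is the sum of a function of $v_{k-1}$ and a function of $v_k$, both $\tilde O(\delta)$.

**Lemma B.1.** *Let $p$ be $\xi$-flat. Suppose that for each $k\le d$,*
$$p_{\{v_{k-1},v_k\}}=1+W_k+s+\bar Z_k(s'+D_k)+\tilde O(\xi^2),\tag{12}$$
*where $s,s'$ are additive. Suppose also that $D_k=\sum_jf_j(v_{k-1})f'_j(v_k)$ with $\sum_j\|f_j\|\|f'_j\|=\tilde O(\xi)$, and that the row and column averages of $D_k$ are $\tilde O(\xi^2)$. Then*
$$a_k=\bar a_k+\tilde O(\xi^{k+1}),\qquad b_k=\bar b_k+\tilde O(\xi^{d-k+1}).$$

*Proof.* Since $\mathsf Ea_k=0$ and $p_{\{v_k\}}=1+\tilde O(\xi)$, we have $\langle a_k\rangle=\tilde O(\xi\|a_k\|)$. Insert (12) into the identity
$$p_{\{v_k\}}a_k=\langle p_{\{v_{k-1},v_k\}}a_{k-1}\rangle_{v_{k-1}}.$$
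The terms $1+s$ contribute a constant plus $\tilde O(\xi^{k+1})$. The term $\bar Z_kD_k$ contributes $\sum_jf'_j\,\bar Z_k^\top[f_ja_{k-1}]=\tilde O(\delta\xi^k)$, and $\bar Z_ks'$ is handled in the same way. Thus
$$a_k=W_k^\top[a_{k-1}]+\text{constant}+\tilde O(\xi^{k+1}).$$
Averaging over $v_k$ shows that the constant is $\tilde O(\xi^{k+1})$. Now use induction, starting from $a_0=\varphi+\tilde O(\xi)$ and noting that $W_k^\top[f]=\tilde O(\xi\|f\|)$. The argument for $b_k$ is symmetric. ∎

**The initial state satisfies (12) with $D_k=0$ and $\xi=\tilde O(\delta)$.** Averaging out the branches of the tree gives $p_{S_k}=(1+Z_k)\prod_{u\in S_k}(1+\psi_u(u))$, with $\psi_u=\tilde O(\delta)$ by Lemma 4.1(c). Now average over the indices of $S_k$ off the path. Any term containing both $Z_k$ and an off-path $\psi_u$ becomes $\tilde O(\delta^2)$ by contraction. The average of $Z_k$ itself differs from $\bar Z_k$ by an additive function. This gives (12).

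**Initial sizes.** Define $P=\langle\bar a_k\bar b_k\rangle$, which does not depend on $k$, and
$$g=\Big(\frac1d\sum_{k=1}^d\|\bar a_{k-1}\|_2^2\|\bar b_k\|_2^2\Big)^{1/2}.$$
At $W_k=\bar Z_k$, with probability $1-o(1)$,
$$\|\bar Z_k\|_{\rm op}\le C\delta,\qquad g\ge c\delta^{d-1},\qquad|P|=o(\delta^d).\tag{13}$$

The first bound follows from (F1). For the second, let factor $k$ be a matrix, and let $f$ have average zero and be independent of $Z_k$. Given $f$, the entries of $Z_k^\top[f]$ are independent and centered, with variance $\delta^2\|f\|_2^2/3$ and kurtosis at most 3. By Chebyshev's inequality, $\|\bar Z_k^\top[f]\|_2\ge\delta\|f\|_2/2$ with probability $1-o(1)$. Apply this successively from both ends of the path, stopping at the one factor that need not be a matrix. For the third bound, given $\bar a_{d-1}$, the variable $P$ is centered with variance at most $\delta^4\|\bar a_{d-1}\|_2^2$. We assume (13) from now on.

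### B.3. Perturbed gradient ascent

**Lemma B.2.** *Let $d\ge3$. Suppose that $W_k^0=\bar Z_k$ and*
$$W_k^{\tau+1}=W_k^\tau+\sigma\bar a^\tau_{k-1}\bar b^\tau_k+R_k^\tau.$$
*Put $\rho_0=\delta$ and $\rho_{\tau+1}=\rho_\tau+\sigma g_\tau$. If $\rho_\tau\le n^{-\gamma}$ and $\|R_k^\tau\|\le\Lambda^{-4}\rho_\tau^{d-1}$ for all $\tau<t$ and all $k$, then at every time up to $t$,*
$$c\rho^{d-1}\le g\le C\rho^{d-1},\qquad\|\bar a_k\|\le\Lambda^3\rho^k,\qquad\|\bar b_k\|\le\Lambda^3\rho^{d-k}.$$
*Moreover, $\sum_{\tau\le t}\rho_\tau^{d-1}=O(\rho_t)$ and $t=O(\delta^{2-d})$.*

*Proof.* All $o(1)$ terms are uniform in time. Write $\Delta\rho=\sigma g$.

**Growth.** Assume inductively that $g\ge c\rho^{d-1}$ at all earlier times, so that $\|R_k\|=o(g)$ at those times. The triangle inequality gives $(\frac1d\sum_k\|D_k\|_2^2)^{1/2}\le(1+o(1))(\rho-\delta)$. Hence
$$\Big(\frac1d\sum_k\|W_k\|_{\rm op}^2\Big)^{1/2}\le(1+o(1))\rho+C\delta.\tag{14}$$
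So $g\le C\rho^{d-1}$ and $\Delta\rho=o(\rho)$. Since $P$ is multilinear in the $W_k$, each earlier step increases it by
$$\sigma dg^2+o(g^2)+O(\rho^{d-2}g^2)=(1+o(1))\,d\,g\,\Delta\rho.$$
The arithmetic–geometric mean inequality and Cauchy–Schwarz give
$$g\ge\Big(\prod_{k=1}^{d-1}\|\bar a_k\|_2\|\bar b_k\|_2\Big)^{1/d}\ge|P|^{1-1/d}.\tag{15}$$

Choose a small constant $c_1$. While $\rho\le(1+c_1)\delta$, we have $\|D_k\|_{\rm op}=O(c_1\delta)$, so by (13), $g$ stays above half its initial value. When $\rho$ first exceeds this level, at a value $\rho'\le2\delta$, we therefore have $P\ge(c_2\delta)^d$ for a constant $c_2>0$.

From then on, by (15), each step increases $P^{1/d}$ by at least $(1-o(1))\Delta\rho$. This uses $\Delta\rho=o(P^{1/d})$, which holds inductively by the resulting bound
$$P^{1/d}\ge c_2\delta+(1-o(1))(\rho-\rho')\ge c_3\rho.\tag{16}$$
The constants $c_1,c_2,c_3$ do not depend on the constant $c$ in the induction hypothesis. So (15) and (16) close the induction when $c$ is small enough.

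Since $\Delta\rho\ge\sigma c\rho^{d-1}$, the sum of the $\rho_\tau^{d-1}$ is $O(\rho_t)$. Doubling $\rho$ takes $O(\rho^{2-d})$ steps, and summing over doublings gives $t=O(\delta^{2-d})$.

**Balance.** Suppose $\rho\ge K_1^2\delta$. By (16), $\prod_k\|W_k\|_{\rm op}\ge P\ge(1-o(1))\rho^d$. Together with (14), this forces near equality in the arithmetic–geometric mean inequality. Thus
$$\|W_k\|_{\rm op}=(1+o(1))\rho\ \text{ for all }k,\qquad g\ge(1-o(1))\rho^{d-1}.\tag{17}$$

**Entrywise control.** For a function $f$ of one path index, define
$$\|f\|_*=\sup_T\,(K_1\delta)^{-j}\|Tf\|,$$
where $T$ ranges over all compositions of $j\ge0$ of the maps $\bar Z_k[\cdot]$ and $\bar Z_k^\top[\cdot]$ that apply to $f$. Then $\|f\|\le\|f\|_*\le\Lambda\|f\|$, and $\|\varphi\|_*\le\Lambda K\le\Lambda^2$. Each of these maps has norm at most $K_1\delta$ for $\|\cdot\|_*$, with no factor of $\Lambda$.

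Put $\nu=\max_k\|W_k\|_{\rm op}+K_1\delta+\rho/\Lambda$ and
$$\omega_t=\sigma\sum_{\tau<t}\max_k\max\big\{\|\bar a^\tau_{k-1}\|_*\|\bar b^\tau_k\|_2,\ \|\bar a^\tau_{k-1}\|_2\|\bar b^\tau_k\|_*\big\}.$$
Split $W_k$ into $\bar Z_k$, the rank-one increments, and the perturbations. The perturbations have total norm $O(\Lambda^{-4}\rho)$. Hence
$$\|\bar a_k\|_*\le(K_1\delta+\rho/\Lambda)\|\bar a_{k-1}\|_*+\omega\|\bar a_{k-1}\|_2.$$
It follows that $\|\bar a_k\|_*\le(\omega+\Lambda^2\nu)\nu^{k-1}$. For $k=0,1$ this uses $\|\varphi\|_*\le\Lambda^2$, and for larger $k$ it follows by induction. The same bound holds for $\bar b_{d-k}$. Therefore
$$\Delta\omega\le\sigma\nu^{d-2}(\omega+\Lambda^2\nu).\tag{18}$$

While $\rho<K_1^2\delta$, we have $\nu=O(K_1^2\delta)$, and there are $O(\delta^{2-d})$ steps. By (18), through the end of this phase,
$$\omega\le\exp(O(K_1^{2d-4}))\Lambda^2K_1^2\delta\le n^{o(1)}\Lambda^2\rho.$$

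Afterward, (17) gives $\nu=(1+o(1))\rho$ and $\sigma\nu^{d-2}\le(1+o(1))\Delta\rho/\rho$. The leading growth rates of $\omega$ and $\rho$ cancel, and (18) yields
$$\Delta(\omega/\rho)\le\big(o(1)\,\omega/\rho+3\Lambda^2\big)\,\Delta\rho/\rho.$$
Since $\sum\Delta\rho/\rho=O(\log n)$, the bound $\omega\le n^{o(1)}\Lambda^2\rho$ persists. As $\nu\le n^{o(1)}\rho$ in both phases, the claimed bounds on $\bar a_k$ and $\bar b_k$ follow. ∎

### B.4. Following the algorithm

**Depth at least three.** During the first $d$ sweeps, (11) gives $h_\ell=\sum_{i_m\in S_\ell}e_m+\tilde O(\delta^2)$. An update multiplies the pair marginal in (12) by $1+\mathsf E[h_\ell\mid v_{k-1},v_k]$. The term $\mathsf E[e_m\mid v_{k-1},v_k]$ is additive if $i_m$ belongs to the pair, and is $\tilde O(\delta^2)$ otherwise. So (12) still holds with $D_k=0$ after these sweeps.

Restart the clock. From now on, whenever factor $k\le d$ is updated, add to $D_k$ the product $\sigma a_{k-1}b_k$ of the true signals just before that update. Evaluate $\bar a,\bar b,g,\rho$ at the start of each sweep. This is the recursion of Lemma B.2, with $R_k=\sigma(a_{k-1}b_k-\bar a_{k-1}\bar b_k)$.

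We prove the following bounds by induction over updates, up to and including the first sweep that starts with $\rho>n^{-\gamma}$:
$$\|a_k-\bar a_k\|\le\Lambda^{-8}\rho^k,\qquad\|b_k-\bar b_k\|\le\Lambda^{-8}\rho^{d-k},\qquad\|h_\ell\|\le\Lambda^7\rho^{d-1}.\tag{19}$$

Assume (19) at all earlier updates. In any completed sweep, (19) and the conclusion of Lemma B.2 at its start give $\|R_k\|\le\Lambda^{-4}\rho^{d-1}$. So that lemma applies successively up to the start of the current sweep, and $\rho\le2n^{-\gamma}$.

Summing over earlier updates gives $\sum\|h_\ell\|=O(\Lambda^7\rho)$ and $\sum\|a_{k-1}\|\|b_k\|=O(\Lambda^6\rho)$. Hence $p$ is $\xi$-flat with $\xi=\Lambda^{C_1+8}\rho$, where $C_1$ covers the first $d$ sweeps. The matrices $D_k$ satisfy the conditions of Lemma B.1, because the uniform average of each signal is $\tilde O(\xi)$ times its norm.

By (10), (11) and $e=\tilde O(\xi^d)$, each update of a factor $\ell$ since the restart has multiplied the $k$th pair marginal by
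$$1+\sigma a_{k-1}b_k\mathbf 1\{\ell=k\}+\tilde O(\rho_\tau^d),$$
where $\tau$ is its sweep. Since $\sum_\tau\rho_\tau^d=O(\rho^2)$, the product of these multipliers is $1+D_k+\tilde O(\rho^2)$. Thus (12) holds at the current update.

Within the current sweep, each $W_k$ has changed by $\tilde O(\rho^{d-1})=\tilde O(\rho^2)$. Lemma B.1 and (11) therefore give
$$a_k-\bar a_k=\tilde O(\rho^{k+1}),\qquad b_k-\bar b_k=\tilde O(\rho^{d-k+1}),\qquad\|h_\ell\|\le\Lambda^6\rho^{d-1}+\tilde O(\rho^d).$$
The hidden powers of $\Lambda$ do not depend on time. For small $\eta$ we have $\tilde O(\rho)\le\Lambda^{-8}$, which proves (19).

By Lemma B.2, a sweep with $n^{-\gamma}<\rho\le2n^{-\gamma}$ occurs within $O(\delta^{2-d})=O(n^{d/2-1})$ sweeps. In that sweep $p$ is $\tilde O(\rho)$-flat. By (19) and $g\ge c\rho^{d-1}$, some path factor $k$ is updated with
$$\|a_{k-1}\|_2\|b_k\|_2\ge c\rho^{d-1}.\tag{20}$$

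**Depth two.** Write $a=a_1$ and $b=b_1$. An update $h_\ell$ changes the conditional mean of $a_0$ given $v_1$ to
$$\frac{a+\mathsf E[a_0h_\ell\mid v_1]}{1+\mathsf E[h_\ell\mid v_1]}.$$
Insert (11), where $e=\tilde O(\xi)$. By Lemma 4.2(b), the term $e_m$ contributes a constant plus $\tilde O(\xi^2)$. The path term contributes $\sigma b+\tilde O(\xi^2)$ if $\ell=1$, and $\tilde O(\xi^2)$ if $\ell=2$. Recentering removes the constant. The same reasoning applies to $b$.

Up to errors $\tilde O(\xi^2)$, factor 1 therefore sends $a$ to $a+\sigma b$, factor 2 sends $b$ to $b+\sigma a$, and nothing else changes either signal. By symmetry, assume factor 1 precedes factor 2. A sweep then acts on $z=(a,b)$ by
$$z_{t+1}=Qz_t+\tilde O(\xi^2),\qquad Q=\begin{pmatrix}1&\sigma\\\sigma&1+\sigma^2\end{pmatrix}.$$
The symmetric matrix $Q$ has norm $\lambda>1$ and a positive top eigenvector. By Lemma B.1, $z_0=(\bar Z_1^\top[\varphi],\bar Z_2[\varphi])+\tilde O(\delta^2)$. By the last two bounds in (13), its component along that eigenvector has $\|\cdot\|_2$-norm at least $c\delta$.

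Put $\rho_t=\delta\lambda^t$. Choose $C_3$ so that $\Lambda^{C_3}\delta$ bounds both $\Lambda^3(\|z_0\|+\delta)$ and the norms of the updates in the first sweep. Assume inductively that $\|z_\tau-Q^\tau z_0\|\le\rho_\tau$ and $\|h_\ell\|\le\Lambda^{C_3}\rho_\tau$ so far. Then $p$ is $\tilde O(\rho_t)$-flat, and $e=\tilde O(\rho_t^2)$ after the first sweep. By (11), the next update has norm $O(\Lambda^2\|z_t\|)+\tilde O(\rho_t^2)$. Also,
$$z_{t+1}-Q^{t+1}z_0=\sum_{\tau\le t}\lambda^{t-\tau}\tilde O(\rho_\tau^2)=\tilde O(\rho_t^2).$$
Both assumptions therefore persist while $\rho_t=O(n^{-\gamma})$, and $\|z_t\|_2\ge c\rho_t$ throughout. After $O(\log n)$ sweeps, $\rho_t$ is of order $n^{-\gamma}$. At that time one of $\|b\|_2$ and $\|a+\sigma b\|_2$ is at least $c\rho_t$, so (20) holds in the next sweep.

**The gain.** In both cases, consider the update in (20). By (11) and Lemma 4.2,
$$\mathsf Eh_k^2=\sigma^2\|a_{k-1}\|_2^2\|b_k\|_2^2+\tilde O(\rho^{2d-1})\ge c\,n^{-(2d-2)\gamma}.$$
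By (3), this update increases $G$ by at least a third of that amount. After the first sweep $G\ge-\tilde O(\delta)$, and $G$ never decreases. For small $\gamma$ and large $n$, we conclude that $G\ge n^{-2d\gamma}$. ∎
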